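\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Bounded Energy, Likelihood Ratios and Exact Simulation in Semi-martingale Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relations of Jiao, Venkat and Weissman between information and estimation in semi-martingale channels assume an almost sure bound on the input energy. We ask which channels from a message to a decoded output can be produced exactly under such a bound. In the white Gaussian channel with noiseless feedback, the Doob--Meyer decomposition of the log-likelihood ratio shows that the energy is at least $\rho^2$, where $\rho$ is the radius of the target channel in the metric of Gaussian differential privacy. We prove that this lower bound can be improved by at most a universal factor. For every target channel with a standard Borel output alphabet, the least energy is at most $C\rho^2$, and encoders that send at most one pulse suffice. We also construct finite channels that require energy at least $(4/3-o(1))\rho^2$, so the factor cannot be removed. It follows that in Gaussian noise the hardest pair of messages determines the energy of the whole channel, up to a universal factor. This fails in every semi-martingale channel with a finite nonzero L\'evy measure: for each $k$ there are targets that no bounded energy produces, although any $k$ of their messages need arbitrarily little.
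\end{abstract}

\section{Introduction}

A channel $K=(K_a)_{a\in\cA}$ assigns to each value $a$ of a message $\alpha$ the law $K_a$ of an output $Z$. Together with the law of $\alpha$, it determines the mutual information $I(\alpha;Z)$ and the error of $Z$ as an estimate of $\alpha$ under every loss. This paper concerns the channels that can be built from a continuous-time observation $Y^T=\{Y_t:0\le t\le T\}$ by feedback encoding and decoding. The basic model is
\begin{equation}\label{eq:awgn}
dY_t=\sqrt\gamma\,\beta_t(\alpha,Y^{t-})\,dt+dW_t,\qquad Z=D(Y^T),
\end{equation}
where $W$ is a standard Brownian motion and $\gamma>0$ is the signal-to-noise ratio (SNR).

Duncan \cite{Duncan}, and Kadota, Zakai and Ziv \cite{KZZ} in the presence of feedback, expressed $I(\alpha;Y^T)$ as $\gamma/2$ times the causal mean squared error. Venkat and Weissman \cite{VW} gave pointwise versions. Jiao, Venkat and Weissman \cite{JVW} extended these relations to semi-martingale channels, in which the input also modulates the intensity of jumps. Their tool is the Doob--Meyer decomposition of log-likelihood ratios. Their general theorems assume that an energy functional is almost surely at most a constant $V$, a restriction they single out in their conclusion. For \eqref{eq:awgn} it reads $\int_0^T\beta_t^2dt\le V$.

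These results limit what a system obeying the bound can do. The formula for mutual information gives $2I(\alpha;Z)\le\gamma V$. The decomposition gives more. If $P_a$ is the law of $Y^T$ under message $a$ and $P_0$ is its law without input, then
\begin{equation}\label{eq:dm}
\ln\frac{dP_a}{dP_0}=A_T+M_T,\qquad \langle M\rangle_T=2A_T\le\gamma V,
\end{equation}
with $M$ a continuous $P_a$-martingale. As a consequence, $P_a$ is at least as hard to tell from $P_0$ as $\mathcal N(\sqrt{\gamma V},1)$ is from $\mathcal N(0,1)$. This restriction involves one message at a time and ignores that all messages share a decoder. We ask how much it misses. Three lines of earlier work bear on the question.

\subsubsection{Feedback under an almost sure energy constraint}
Pinsker \cite{Pinsker} and Shepp, Wolf, Wyner and Ziv \cite{SWWZ} bounded the error probability under this constraint; see \cite{XK} for noisy feedback. A bound on expected energy behaves very differently, since it permits zero error \cite{GN}. Energy--distortion tradeoffs are studied in \cite{KPV}. These works optimize a particular criterion, whereas we prescribe the whole conditional law of $Z$.

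\subsubsection{Comparison with a Gaussian shift}
Dong, Roth and Su \cite{DRS} define Gaussian differential privacy by comparing a pair of laws with two shifted normal laws. The comparison survives fully adaptive composition \cite{ST}; see also \cite{Regehr}. This is the discrete-time form of the restriction above. Conversely, Blackwell's theorem \cite{Blackwell} turns the comparison into an exact simulation of \emph{one pair} of laws. Its decoder depends on the pair, so it does not simulate a channel with many messages.

\subsubsection{Channel simulation}
Selecting one of many shared samples from a reference law is the standard method of exact simulation over a noiseless link \cite{HJMR,LE}. It has been adapted to private mechanisms \cite{BS,Liu}, and simulation of one memoryless channel by another is studied in \cite{Haddadpour}. We borrow the idea of shared samples. In our setting, however, the noise makes the selection. The encoder can only bias it, within a budget that holds on every path.

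To our knowledge, no earlier result characterizes the almost sure energy needed for a general channel, even up to a constant factor. Our contributions are as follows.
\begin{enumerate}
\item For the white Gaussian channel with feedback, we show that the restriction derived from \eqref{eq:dm} is also sufficient, up to a universal factor $C$ in energy. The simulation is exact, the output alphabet is any standard Borel space, and at most one pulse is sent.
\item We deduce that, in the same channel, the resulting lower bound on estimation error is tight up to the factor $C$ in SNR, for every prior and every nonnegative loss.
\item We prove a lower bound that exceeds the one from \eqref{eq:dm} by a factor $4/3-o(1)$ on an explicit sequence of finite channels.
\item We show that with a finite nonzero L\'evy measure, the energies of subchannels with boundedly many messages do not control the energy of the whole channel.
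\end{enumerate}

Section~\ref{sec:prelim} fixes the model and collects known tools. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:end} describes what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Semi-martingale channels}

Fix $0<T<\infty$, $\gamma>0$, and a finite measure $\nu$ on $\bR_0=\bR\setminus\{0\}$. Under the law $P_0$ without input, $Y$ is a L\'evy process whose continuous martingale part $Y^c$ is a standard Brownian motion and whose jumps have intensity $\gamma\nu(dz)dt$. The message takes values in a measurable space $\cA$. An \emph{encoder} consists of predictable functionals $\beta_s(a,Y^{s-})$ and $\lambda_{s,z}(a,Y^{s-})\ge0$, jointly measurable in all arguments. We impose the bound in Assumption~1(3) of \cite{JVW}.

\begin{assumption}\label{ass}
For every message and every path,
\begin{equation}\label{eq:budget}
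\int_0^T\beta_s^2\,ds+\int_0^T\!\!\int_{\bR_0}\bigl(1-\sqrt{\lambda_{s,z}}\bigr)^2\nu(dz)\,ds\le V .
\end{equation}
\end{assumption}

We call $\gamma$ times the left side the \emph{energy}. An encoder that satisfies \eqref{eq:budget} almost surely for each message can be switched to $(\beta,\lambda)=(0,1)$ once its budget is spent, so asking for every path loses nothing. As in \cite[Sec.~IV]{JVW}, the output law $P_a$ has density $L_T^a$ with respect to $P_0$, where
\begin{equation}\label{eq:L}
L^a_t=\exp\Bigl(\sqrt\gamma\int_0^t\beta_s\,dY^c_s-\frac\gamma2\int_0^t\beta_s^2\,ds-\gamma\int_0^t\!\!\int_{\bR_0}(\lambda_{s,z}-1)\,\nu(dz)\,ds\Bigr)\prod_{s\le t:\,\Delta Y_s\ne0}\lambda_{s,\Delta Y_s}.
\end{equation}
Under Assumption~\ref{ass}, $L^a$ is a $P_0$-martingale with mean one \cite[Thm.~12]{KLS}. The case $\nu=0$ is the white Gaussian channel \eqref{eq:awgn}.

\begin{definition}
A \emph{channel} is a probability kernel $K$ from $\cA$ to a standard Borel space $\cZ$. An encoder and a measurable decoder $D$ \emph{realize} $K$ if $D(Y^T)$ has law $K_a$ under $P_a$ for every $a$. We write $V(K)$ for the infimum of the constants $V$ for which $K$ can be realized under Assumption~\ref{ass}, with $\inf\emptyset=\infty$. A \emph{subchannel} is the restriction of $K$ to a subset of the messages.
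\end{definition}

\subsection{Gaussian distance and Gaussian radius}

Let $\Phi$ be the standard normal distribution function, with $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=\infty$. We often use $2\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$.

\begin{definition}
The \emph{Gaussian distance} between two laws and the \emph{Gaussian radius} of a channel are
\begin{align}
d(P,Q)&=\inf\bigl\{r\ge0:\ P(E)\le\Phi\bigl(\Phi^{-1}(Q(E))+r\bigr)\text{ for all events }E\bigr\},\\
\rho(K)&=\inf_Q\,\sup_{a\in\cA}d(K_a,Q).
\end{align}
\end{definition}

The distance $d$ is the privacy parameter of \cite{DRS}. It satisfies the triangle inequality, and taking complements shows that it is symmetric. Laws at finite distance are mutually absolutely continuous.

The next lemma makes the consequence of \eqref{eq:dm} precise. It is known in substance \cite{SWWZ,ST}. We prove the conditional form that we need.

\begin{lemma}\label{lem:shift}
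Let $Y$ be a Brownian motion in a filtration $(\cG_t)$ under $\bP_0$, and let $\sigma\le T$ be a stopping time. Let $u$ be predictable, with $u=0$ on $[0,\sigma]$ and $\int_0^Tu_t^2dt\le r^2$ for a constant $r\ge0$. Put $L=\exp(\int_0^Tu\,dY-\frac12\int_0^Tu^2dt)$. For $E\in\cG_T$ and $p=\bP_0(E|\cG_\sigma)$,
\begin{equation}
\Phi\bigl(\Phi^{-1}(p)-r\bigr)\le\bE_0[L\one_E|\cG_\sigma]\le\Phi\bigl(\Phi^{-1}(p)+r\bigr).
\end{equation}
The same inequalities hold with the conditioning removed throughout.
\end{lemma}

\begin{IEEEproof}
Adjoin an independent standard normal variable $N$ and set
\[
X=\int_0^Tu\,dY+\Bigl(r^2-\int_0^Tu^2dt\Bigr)^{1/2}N .
\]
Integrating out $N$ and using Novikov's criterion gives $\bE_0[e^{sX-s^2r^2/2}|\cG_\sigma]=1$ for all real $s$. Hence $X\sim\mathcal N(0,r^2)$, independently of $\cG_\sigma$. Also $L=\bE_0[e^{X-r^2/2}|\cG_T]$. By the Neyman--Pearson lemma, among events of probability $p$ the integral of $e^{X-r^2/2}$ is largest on an upper tail of $X$ and smallest on a lower tail. These two integrals are the stated bounds. The argument applies both conditionally and unconditionally.
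\end{IEEEproof}

\subsection{Convex order}

For integrable real random variables, $X\le_{\rm cx}X'$ means that $\bE\psi(X)\le\bE\psi(X')$ for all convex $\psi$. Equivalently, the means agree and $\bE(X-t)_+\le\bE(X'-t)_+$ for all $t$. We use the following measurable form of Strassen's theorem.

\begin{lemma}[Leskel\"a and Vihola \cite{LV}]\label{lem:strassen}
Let $(\eta_a)$ and $(\eta'_a)$ be probability kernels from a measurable space to $\bR$, with finite first moments and $\eta_a\le_{\rm cx}\eta'_a$ for every $a$. Then there is a probability kernel to $\bR^2$ whose value at $a$ is the law of a pair $(X,X')$ with marginals $\eta_a,\eta'_a$ and $\bE[X'|X]=X$.
\end{lemma}

\section{Main results}\label{sec:main}

\subsection{The least energy in the white Gaussian channel}

A \emph{pulse} is an input that is constant on one interval and zero elsewhere. Its position and amplitude may depend on the message and on the past output.

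\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds for $\nu=0$ and every channel $K$.
\begin{enumerate}
\item If $K$ is realized under Assumption~\ref{ass}, then some law $Q$ satisfies $\sup_ad(K_a,Q)\le\sqrt{\gamma V}$.
\item If $\sup_ad(K_a,Q)\le r$ for some law $Q$ and some $0<r<\infty$, then $K$ is realized under Assumption~\ref{ass} with $\gamma V=Cr^2$. The encoder sends at most one pulse, and the decoder depends on $K$ only through $Q$ and $r$.
\end{enumerate}
In particular,
\begin{equation}\label{eq:main}
\rho(K)^2\le\gamma V(K)\le C\rho(K)^2 .
\end{equation}
\end{theorem}

The new assertion is the second one. It does not require bounded likelihood ratios, and $C$ does not depend on the alphabets. Thus, in the Gaussian case, the channels that can be built under the energy hypothesis of \cite{JVW} are exactly those of finite Gaussian radius.

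\begin{corollary}\label{cor:pairs}
Let $\nu=0$. If every subchannel $K'$ with two messages has $V(K')\le V_0$, then $V(K)\le4CV_0$.
\end{corollary}

Theorem~\ref{thm:main} also has a reading in terms of privacy. A local mechanism is $r$-Gaussian differentially private when $d(K_a,K_{a'})\le r$ for all $a,a'$. Take $Q$ to be one of its rows. The mechanism is then an exact post-processing of a Gaussian feedback channel, whose entire output is $2\sqrt C\,r$-Gaussian differentially private by Lemma~\ref{lem:shift}.

\subsection{Mutual information and estimation error}

Mutual information cannot replace $\rho(K)^2$ in \eqref{eq:main}. The binary symmetric channel with crossover probability $\delta<1/2$ has $I(\alpha;Z)\le\ln2$. Its radius is at least $\Phi^{-1}(1-\delta)$, because every $Q$ gives one of the two outputs probability at most $1/2$. So the bound $\gamma V\ge2I(\alpha;Z)$ can be improved by an unbounded factor. The pointwise bound cannot, and this carries over to every estimation problem.

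\begin{corollary}\label{cor:risk}
Let $\nu=0$. Fix a law of $\alpha$ and a measurable loss $\ell:\cA\times\cZ\to[0,\infty]$. Let $R(V)$ be the infimum of $\bE\ell(\alpha,D(Y^T))$ over decoders and over encoders satisfying Assumption~\ref{ass}. Let $R_{\rm G}(r)$ be the infimum of $\bE\ell(\alpha,Z)$ over channels that satisfy $\sup_ad(K_a,Q)\le r$ for some $Q$. Then, for $V>0$,
\begin{equation}
R_{\rm G}\bigl(\sqrt{\gamma V}\bigr)\le R(V)\le R_{\rm G}\bigl(\sqrt{\gamma V/C}\bigr).
\end{equation}
\end{corollary}

\subsection{A lower bound beyond the Gaussian radius}

The first inequality in \eqref{eq:main} is not an equality, even asymptotically. In the following example the encoder must reach one output while avoiding a set of others. Let $\cZ=\{1,\dots,M\}$. A message is a pair $(i,S)$ with $i\in\cZ$, $S\subset\cZ\setminus\{i\}$ and $|S|\le2M^{8/9}$. Define
\begin{equation}\label{eq:example}
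K^{(M)}_{i,S}(z)=\begin{cases}M^{-8/3},&z\in S,\\ 1/(2M),&z\notin S\cup\{i\},\end{cases}
\end{equation}
and put the remaining mass, which is at least $1/2$, on $z=i$.

\begin{theorem}\label{thm:gap}
Let $\nu=0$. As $M\to\infty$, we have $\rho(K^{(M)})^2=(2+o(1))\ln M$ and
\begin{equation}
\gamma V(K^{(M)})\ge\Bigl(\frac43-o(1)\Bigr)\rho(K^{(M)})^2 .
\end{equation}
Hence every constant $C$ for which \eqref{eq:main} holds is at least $4/3$.
\end{theorem}

\subsection{Channels with jumps}

The identities of \cite{JVW} treat the Gaussian and jump parts in parallel. Corollary~\ref{cor:pairs} has no such parallel, even if pairs are replaced by sets of any fixed size.

\begin{theorem}\label{thm:jumps}
Let $0<\nu(\bR_0)<\infty$ and $M\ge2$. Let $\cA=\cZ=\{1,\dots,M\}$, and let $K_a$ be uniform on $\cZ\setminus\{a\}$. Then $V(K)=\infty$. For each fixed $k\ge2$, however, every subchannel $K'$ with $k$ messages satisfies $\gamma V(K')\le(1+o(1))/M$ as $M\to\infty$.
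\end{theorem}

These subchannels have infinite Gaussian radius, since their rows have different supports. So the first inequality in \eqref{eq:main} also fails when jumps are present.

\section{Proofs}\label{sec:proofs}

Part 1 of Theorem~\ref{thm:main} is Lemma~\ref{lem:shift} with $\sigma=0$ and $u=\sqrt\gamma\beta$, where $Q$ is the law of $D(Y^T)$ under $P_0$. Corollary~\ref{cor:risk} follows directly from the two parts of the theorem. For Corollary~\ref{cor:pairs}, part 1 and the triangle inequality give $d(K_a,K_{a'})\le2\sqrt{\gamma V_0}$ for all $a,a'$. Taking $Q$ to be a row of $K$ gives $\rho(K)\le2\sqrt{\gamma V_0}$, and \eqref{eq:main} applies.

Most of the work is in part 2 of Theorem~\ref{thm:main}. The decoder runs a tournament among samples from $Q$, with stages $\dots,3,2,1$. At each stage it splits its list into blocks and keeps the block with the largest Gaussian observation. The encoder gives each sample a standard normal mark, which says how strongly that sample should be favored or avoided. A fixed amplitude changes the odds of a block more when there are more blocks. The encoder therefore answers an extreme mark at an early stage, and otherwise saves its pulse for the last stage. We first analyze this rule on the marks alone, and then implement it on the channel.

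\subsection{A selection rule}

Let $m_b$ be the expected maximum of $b$ independent standard normal variables. Since $m_b\sim\sqrt{2\ln b}$, there is an integer $b_*\ge4$ such that all $b\ge b_*$ satisfy
\begin{equation}\label{eq:bstar}
m_b\ge\sqrt{\ln b},\qquad e^{1-\sqrt b}\le\frac1{2\sqrt b}.
\end{equation}
Given $r>0$, put $b=\max\{b_*,\lceil e^{(36r)^2}\rceil\}$ and $n_0=1$. For $j\ge1$ put
\begin{equation}
b_j=b^{4^{j-1}},\qquad n_j=b_1\cdots b_j,\qquad y_j=\sqrt{\ln b_j},\qquad t_j=9ry_j .
\end{equation}
Then
\begin{equation}\label{eq:params}
n_j\le b_j^2,\qquad y_{j+1}=2y_j,\qquad y_j\ge36r,\qquad e^{2t_j}\le\sqrt{b_j}.
\end{equation}
For the last stage define
\begin{equation}
q=\frac1{1+\sqrt b},\qquad c=\Phi^{-1}(1-q),\qquad \delta=(1-q)^{b-1},\qquad \theta=\frac{1-e^{-2t_1}}{1-\delta}.
\end{equation}
Since $\Phi(-4y_2)\le b^{-32}<q<1/2$, we have $0<c<4y_2$. Also $\delta\le e^{1-\sqrt b}\le1/(2\sqrt b)$. With \eqref{eq:params} this gives
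\begin{equation}\label{eq:theta}
0<\theta\le4t_1,\qquad 1-\theta\ge\frac1{2\sqrt b}.
\end{equation}

Let $(G_i,H_i)_{i\ge1}$ be independent pairs, where $G_i$ is standard normal and $H_i$ is an independent uniform variable on $[0,1]$. The list at stage $j$ is $\{1,\dots,n_j\}$. Its members $i\le n_{j-1}$ \emph{survive} that stage, so candidate $1$ is the winner. A member $i$ of the list is \emph{eligible} at stage $j\ge2$ if $|G_i|\ge4y_j$, and at stage $1$ if $G_i>c$. For $j\ge2$,
\begin{equation}\label{eq:elig}
\bP(\text{some candidate is eligible at stage }j)\le n_je^{-8y_j^2}\le b_j^{-6}.
\end{equation}
Almost surely, then, only finitely many stages have an eligible candidate. If there is such a stage, let $J$ be the largest one. Let the \emph{target} $I$ be the eligible candidate at stage $J$ with the largest $H_i$, and set
\begin{equation}\label{eq:Lambda}
\omega=\begin{cases}\exp(2t_J\operatorname{sign}G_I),&J\ge2,\\ 1+(b-1)\theta,&J=1,\end{cases}
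\qquad
\Lambda=\begin{cases}\omega,&I\text{ survives stage }J,\\[2pt] \dfrac{b_J-\omega}{b_J-1},&\text{otherwise.}\end{cases}
\end{equation}
If there is no such stage, set $\Lambda=1$. Note that $0<\omega<b_J$. The variable $\Lambda$ is the change of measure that multiplies the survival probability of the target by $\omega$.

\begin{lemma}\label{lem:rule}
The function $f(g)=\bE[\Lambda|G_1=g]$ is nonnegative and satisfies $\bE f(G_1)=1$ and
\begin{equation}\label{eq:dominate}
\bE\bigl[f(G_1)\one\{G_1>x\}\bigr]\ge\Phi(r-x)\qquad\text{for all }x\in\bR .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The event $J=j$, and the value of $\omega$ on it, are invariant under permutations of the first $n_j$ pairs. Given these, the target therefore survives with probability $1/b_j$. By \eqref{eq:Lambda}, $\bE\Lambda=1$.

Condition on $G_1=g$, and let $j\ge1$ be the smallest integer with $|g|<8y_j$. Then
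\begin{equation}\label{eq:range}
e^{-t_j}\le e^{rg-r^2/2}\le e^{t_j}.
\end{equation}
Candidate $1$ is not eligible at any stage above $j$. If $j\ge2$, it is eligible at stage $j$. We compare $\Lambda$ with the value $\Lambda^\circ$ that it takes when no other extreme mark interferes. For $j\ge2$ let $\Lambda^\circ=\exp(2t_j\operatorname{sign}g)$. For $j=1$ let $\Lambda^\circ$ be the value of $\Lambda$ when all stages above $1$ are ignored. We claim that
\begin{equation}\label{eq:ideal}
\bE[\Lambda^\circ|G_1=g]=e^{-2t_j}\quad\text{if }g\le c,\qquad
\bE[\Lambda^\circ|G_1=g]\ge e^{2t_j}\quad\text{if }g>c .
\end{equation}
For $j\ge2$ this follows from $0<c<4y_2\le|g|$. Suppose $j=1$. If $g\le c$, another candidate is the target with probability $1-\delta$, and then $\Lambda^\circ=1-\theta$. Otherwise $\Lambda^\circ=1$. The mean is $1-\theta(1-\delta)=e^{-2t_1}$. If $g>c$, symmetry shows that candidate $1$ is the target with probability $(1-(1-q)^b)/(bq)$. The mean is then
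\[
1-\theta+\theta\,\frac{1-(1-q)^b}{q}=1+\theta(1-\delta)\frac{1-q}{q}=1+(1-e^{-2t_1})\sqrt b\ge e^{2t_1}.
\]
This proves \eqref{eq:ideal}.

It remains to bound the interference. On the event $J=k$ we have $|\Lambda-1|\le|\omega-1|\le4t_kb_k$. This follows from \eqref{eq:theta} for $k=1$, and from $e^{2t_k}-1\le2t_k\sqrt{b_k}$ for $k\ge2$. In the same way $|\Lambda^\circ-1|\le4t_jb_j$.

For $k\ge\max\{j,2\}$, let $E_k$ be the event that a candidate other than $1$ is eligible at stage $k$. It is independent of $G_1$ and has probability at most $b_k^{-6}$ by \eqref{eq:elig}. If no $E_k$ occurs, then $\Lambda=\Lambda^\circ$. Otherwise $J$ is the largest $k$ for which $E_k$ occurs, and $|\Lambda-\Lambda^\circ|\le8t_Jb_J$. Hence
\begin{equation}
\bE\bigl[|\Lambda-\Lambda^\circ|\,\big|\,G_1=g\bigr]\le8\sum_{k\ge j}t_kb_k^{-5}\le16t_jb_j^{-5}\le t_je^{-2t_j}\le e^{-t_j}-e^{-2t_j}\le e^{2t_j}-e^{t_j}.
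\end{equation}
The second inequality holds because successive terms have ratio $2b_k^{-15}\le1/2$. The third uses \eqref{eq:params} and $b_j\ge4$.

Together with \eqref{eq:range} and \eqref{eq:ideal}, this shows that $f(g)\le e^{rg-r^2/2}$ for $g\le c$, and $f(g)\ge e^{rg-r^2/2}$ for $g>c$. Both functions have Gaussian mean one. Their difference therefore has a nonnegative Gaussian integral over every half-line $(x,\infty)$, which is \eqref{eq:dominate}.
\end{IEEEproof}

\subsection{Choice of the marks}

The function $f$ depends only on $r$. The message enters through the way marks are attached to samples.

\begin{lemma}\label{lem:marks}
Suppose $\sup_ad(K_a,Q)\le r$. There are measurable maps $\zeta:[0,1]\to\cZ$, $h:[0,1]\to[0,1]$ and $(a,u)\mapsto g_a(u)\in\bR$, with $\zeta$ depending only on $Q$, that have the following properties for uniform $U$ and every $a$. The variable $g_a(U)$ is standard normal, $h(U)$ is uniform and independent of $(\zeta(U),g_a(U))$, and
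\begin{equation}\label{eq:marks}
\bE\bigl[f(g_a(U))\one\{\zeta(U)\in E\}\bigr]=K_a(E)\qquad\text{for all measurable }E\subset\cZ .
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have $K_a\ll Q$. Since $\cZ$ is standard Borel, the density $\kappa_a(z)$ can be chosen jointly measurable. Let $Z\sim Q$ and $G\sim\mathcal N(0,1)$. For $t\ge0$ let $E=\{\kappa_a>t\}$ and write $Q(E)=\Phi(-x)$, with $x\in[-\infty,\infty]$. By the hypothesis and Lemma~\ref{lem:rule},
\begin{align*}
\bE(\kappa_a(Z)-t)_+&=K_a(E)-tQ(E)\le\Phi(r-x)-t\Phi(-x)\\
&\le\bE\bigl[(f(G)-t)\one\{G>x\}\bigr]\le\bE(f(G)-t)_+ .
\end{align*}
Both variables are nonnegative with mean one, so $\kappa_a(Z)\le_{\rm cx}f(G)$.

Take the coupling $(X,X')$ given by Lemma~\ref{lem:strassen}. Draw $Z\sim Q$, then $X'$ from its conditional law given $X=\kappa_a(Z)$, and then $G$ from the normal law conditioned on $f(G)=X'$. Now $G$ is standard normal and $\bE[f(G)|Z]=\kappa_a(Z)$. Disintegration and randomization on the real line can be carried out measurably in $a$, so $G$ can be written as a measurable function of $a$, $Z$ and an independent uniform variable. Finally, split $U$ into three independent uniform variables. Use the first to generate $Z=\zeta(U)$, the second to generate $G=g_a(U)$, and the third as $h(U)$.
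\end{IEEEproof}

\subsection{The amplitude of the pulse}

For independent standard normal variables $N_1,\dots,N_n$, $n\ge2$, put
\[
\pi_n(v)=\bP\Bigl(N_1+v>\max_{2\le l\le n}N_l\Bigr).
\]
This is a smooth increasing bijection from $\bR$ onto $(0,1)$, with $\pi_n(0)=1/n$.

\begin{lemma}\label{lem:amp}
There is a universal constant $C$ such that, for all possible values of $J$ and $\omega$ in \eqref{eq:Lambda}, the solution $v$ of $b_J\pi_{b_J}(v)=\omega$ satisfies $v^2\le Cr^2$.
\end{lemma}

\begin{IEEEproof}
A change of measure and symmetry give $n\pi_n(v)=\bE\exp(v\max_lN_l-v^2/2)$. In particular $\pi_n'(0)=m_n/n>0$. For $v\ge0$,
\begin{equation}\label{eq:pi}
n\pi_n(v)\ge e^{vm_n-v^2/2},\qquad n\pi_n(-v)\le e^{-vm_n},\qquad 1-\pi_n(v)\le\frac{n-1}2e^{-v^2/4}.
\end{equation}
The first bound is Jensen's inequality and the third is the union bound. The second is Gaussian concentration, which states that $\bE e^{s(F-\bE F)}\le e^{s^2/2}$ for a $1$-Lipschitz function $F$ of independent standard normal variables \cite[Thm.~5.5]{BLM}.

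Let $J\ge2$. Since $m_{b_J}\ge y_J\ge36r$, the first two bounds give $b_J\pi_{b_J}(36r)\ge e^{2t_J}$ and $b_J\pi_{b_J}(-18r)\le e^{-2t_J}$. Thus $|v|\le36r$.

Let $J=1$. Then $v>0$ and $\pi_b(v)-\pi_b(0)\le\theta\le36r\sqrt{\ln b}$. For small $r$ we have $b=b_*$. As $\pi_{b_*}'(0)>0$, there are universal constants $r_0,C_1>0$ with $v\le C_1r$ whenever $r\le r_0$. For $r>r_0$, use \eqref{eq:theta} to write
\[
1-\pi_b(v)=\frac{(b-1)(1-\theta)}b\ge\frac{b-1}{2b^{3/2}} .
\]
The third bound in \eqref{eq:pi} gives $v^2\le6\ln b$. By the choice of $b$, this is at most a universal multiple of $r^2$ on $r>r_0$.
\end{IEEEproof}

\subsection{Completion of the proof of Theorem~\ref{thm:main}}

\subsubsection{The decoder}
Stage $j$ occupies the time interval $(2^{-j}T,2^{1-j}T]$, so stages with larger index come earlier. Divide it into $b_j+1$ consecutive slots of equal length $\Delta_j$, numbered $0,1,\dots,b_j$. Let $N_{j,l}$ be the increment of $Y$ over slot $l$, divided by $\sqrt{\Delta_j}$. Under $P_0$ these variables are independent and standard normal.

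Use $N_{j,0}$ to generate a uniformly distributed ordered partition $\Pi_j$ of $\{1,\dots,n_j\}$ into $b_j$ blocks of size $n_{j-1}$. Let $\xi_j$ be the index $l\in\{1,\dots,b_j\}$ that maximizes $N_{j,l}$. Here and below, ties go to the smallest index. Let $R_j$ be block number $\xi_j$, and let $\iota_j:\{1,\dots,n_{j-1}\}\to R_j$ be its increasing enumeration. Under $P_0$ the sets $R_j$ are independent, and each is uniform among subsets of its size.

The tournament has no first stage at which samples could be drawn. We recover them from their relative ranks, a device also used for erased-word processes \cite{Laurent}. For $j\ge0$ and $1\le i\le n_j$ define
\begin{equation}\label{eq:U}
U_j(i)=\limsup_{k\to\infty}\frac{\iota_k\circ\iota_{k-1}\circ\dots\circ\iota_{j+1}(i)}{n_k}\in[0,1].
\end{equation}
For $j\ge1$, the list $U_j$ is known when stage $j$ begins, and $U_{j-1}(i)=U_j(\iota_j(i))$. The decoder outputs
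\[
D(Y^T)=\zeta(U_0(1)).
\]

We next identify the law of the lists under $P_0$. Let $X_1,X_2,\dots$ be independent and uniform on $[0,1]$. Let $R_j'$ be the set of ranks of $X_1,\dots,X_{n_{j-1}}$ among $X_1,\dots,X_{n_j}$. This set is uniform and is independent of the relative order of $X_1,\dots,X_{n_{j-1}}$, which determines $R'_1,\dots,R'_{j-1}$. So $(R'_j)_{j\ge1}$ has the same law as $(R_j)_{j\ge1}$. Computed from $(R_j')$, the numerator in \eqref{eq:U} is the rank among $X_1,\dots,X_{n_k}$ of the $i$th smallest of $X_1,\dots,X_{n_j}$. By the Glivenko--Cantelli theorem the ratio converges to that order statistic. Hence, under $P_0$,
\begin{equation}\label{eq:lists}
\bigl(\{U_j(1),\dots,U_j(n_j)\}\bigr)_{j\ge0}\ \overset{d}{=}\ \bigl(\{X_1,\dots,X_{n_j}\}\bigr)_{j\ge0}.
\end{equation}

\subsubsection{The encoder}
For message $a$, give each list entry $u$ the marks $(g_a(u),h(u))$ of Lemma~\ref{lem:marks}, and define eligibility as before. The encoder acts at stage $j$ if that stage has an eligible entry and no stage $k>j$ has one. It then determines the target position $i$ and the number $\omega$ by the selection rule, and solves $b_j\pi_{b_j}(v)=\omega$. After observing slot $0$, it finds the number $l_j(i)$ of the block of $\Pi_j$ that contains $i$. It sends $\beta=v/\sqrt{\gamma\Delta_j}$ during slot $l_j(i)$. At all other times it sends zero.

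This rule is predictable and jointly measurable in the message. On every path it acts at most once. By Lemma~\ref{lem:amp}, its energy is at most $Cr^2$.

\subsubsection{The output law}
By \eqref{eq:L}, $L_T^a=\exp(vN_{j,l_j(i)}-v^2/2)$ if the encoder acts with parameters $(j,i,v)$, and $L^a_T=1$ if it does not act. Let $\cR$ be the $\sigma$-algebra generated by $(R_k)_{k\ge1}$. The lists are $\cR$-measurable, and so is the triple $(j,i,v)$, which takes countably many values. For fixed $(j,i,v)$, a change of measure and symmetry give
\[
\bE_0\bigl[e^{vN_{j,l_j(i)}-v^2/2}\,\big|\,\Pi_j,\xi_j\bigr]=
\begin{cases}b_j\pi_{b_j}(v),&i\in R_j,\\[2pt] \dfrac{b_j(1-\pi_{b_j}(v))}{b_j-1},&i\notin R_j.\end{cases}
\]
The right side depends only on $R_j$, and different stages are independent under $P_0$. It is therefore also the conditional expectation given $\cR$. Thus $\bE_0[L_T^a|\cR]$ is the variable $\Lambda$ of \eqref{eq:Lambda}, computed from the nested lists.

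Now apply \eqref{eq:lists}, with $G_i=g_a(X_i)$ and $H_i=h(X_i)$. The variable $H_1$ and the pairs $(G_i,H_i)_{i\ge2}$ are jointly independent of $(\zeta(X_1),G_1)$. Hence $\bE[\Lambda|\zeta(X_1),G_1]=f(G_1)$, and \eqref{eq:marks} gives
\[
P_a\bigl(D(Y^T)\in E\bigr)=\bE\bigl[\Lambda\one\{\zeta(X_1)\in E\}\bigr]=\bE\bigl[f(G_1)\one\{\zeta(X_1)\in E\}\bigr]=K_a(E).
\]
This proves part 2. Letting $r$ decrease to $\rho(K)$ gives the upper bound in \eqref{eq:main}. Theorem~\ref{thm:main} is proved.

\subsection{Proof of Theorem~\ref{thm:gap}}

The notation of this subsection is independent of the construction above. Put $w=\sqrt{2\ln M}$. For fixed $s>0$,
\begin{equation}\label{eq:quantile}
\Phi^{-1}(M^{-s+o(1)})=-(\sqrt s+o(1))w,\qquad \Phi\bigl(-(s+o(1))w\bigr)=M^{-s^2+o(1)} .
\end{equation}

\subsubsection{The radius}
Every law $Q$ gives some point $i$ mass at most $1/M$, while $K^{(M)}_{i,S}(i)\ge1/2$. Hence $\rho(K^{(M)})\ge(1-o(1))w$.

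For the reverse bound let $Q$ be uniform, fix $\varepsilon>0$, and put $r=(1+\varepsilon)w$. The density of $K^{(M)}_{i,S}$ takes at most three values. It is largest at $i$ and smallest on $S$. The function $p\mapsto\Phi(\Phi^{-1}(p)+r)$ is concave. By the Neyman--Pearson lemma, it therefore suffices to check the inequality defining $d$ on the sets $\{i\}$ and $\cZ\setminus S$.

For $\{i\}$ it holds for large $M$, since $K^{(M)}_{i,S}(i)\to1/2$ uniformly. For $\cZ\setminus S$ with $S\ne\emptyset$, write $Q(S)=\Phi(x)$. Then $x\le\Phi^{-1}(2M^{-1/9})=-(1/3+o(1))w$. For large $M$,
\[
\Phi(x-r)\le\Phi(x)e^{rx-r^2/2}\le\Phi(x)e^{-5w^2/6}=Q(S)M^{-5/3}=K^{(M)}_{i,S}(S),
\]
which is the required inequality. Thus $\rho(K^{(M)})=(1+o(1))w$.

\subsubsection{The energy}
The idea is to stop when the decoder has nearly committed to a short list. Placing $i$ on that list costs about $\frac89w^2$, and avoiding $S$ afterwards requires a reserve of about $\frac49w^2$. Reaching $i$ from outside the list costs about $\frac43w^2$.

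Suppose that, for some $0<\varepsilon<4/9$ and infinitely many $M$, the channel is realized with $\gamma V\le(4/3-2\varepsilon)w^2$. Limits below are taken along these $M$. Put
\[
p=M^{-1/3},\qquad q=M^{-1/9},\qquad k=1+\lceil w^4/q\rceil .
\]
Draw the message $\alpha=(i,S)$ as follows. The point $i$ is uniform. The set $S$ contains each $z\ne i$ independently with probability $q$, conditioned on $|S|\le2qM$. The conditioning event has probability at least $1/2$ by Markov's inequality. Let $\bP$ be the joint law of $(\alpha,Y^T)$. Let $\bP_0$ be the law under which $\alpha$ has the same distribution and $Y$ is an independent Brownian motion. Let $(\cG_t)$ be the augmented filtration generated by $\alpha$ and $Y$, and put $Z=D(Y^T)$.

The processes $m_t(z)=P_0(Z=z|Y^t)$ are martingales of the Brownian filtration, so we may take them continuous. Let $s_t$ be the total mass of $m_t$ outside its $k$ largest entries. It is continuous, and $s_T=0$. Define
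\[
\sigma=\inf\{t:s_t\le p\},\qquad e_\sigma=\gamma\int_0^\sigma\beta_t^2\,dt,
\]
and let $\cT$ be the set of indices of the $k$ largest entries of $m_\sigma$, with ties broken by index. Consider the events
\begin{align*}
E_1&=\{Z=i,\ i\notin\cT\},&E_2&=\{i\in\cT,\ e_\sigma\le(8/9-\varepsilon)w^2\},\\
E_3&=\{\sigma>0,\ m_\sigma(S)<pq/2\},&E_4&=\{e_\sigma>(8/9-\varepsilon)w^2,\ m_\sigma(S)\ge pq/2\}.
\end{align*}
Since $e_\sigma>0$ implies $\sigma>0$, their union contains $\{Z=i\}$, which has $\bP$-probability at least $1/2$. We show that each of the four has $\bP$-probability tending to zero.

\emph{The event $E_1$.} Under $\bP_0$ the point $i$ is uniform and independent of $Y$, so $\bP_0(E_1)=\bE_0s_\sigma/M\le M^{-4/3}$. Lemma~\ref{lem:shift} with $r=\sqrt{4/3-2\varepsilon}\,w$, together with \eqref{eq:quantile}, gives $\bP(E_1)\to0$.

\emph{The event $E_2$.} We have $E_2\in\cG_\sigma$ and $\bP_0(E_2)\le k/M=M^{-8/9+o(1)}$. Switch the encoder off when its energy reaches $(8/9-\varepsilon)w^2$. On $E_2$ this does not change the likelihood ratio at time $\sigma$, so it does not change the probability of $E_2$. Lemma~\ref{lem:shift} with $r=\sqrt{8/9-\varepsilon}\,w$ gives $\bP(E_2)\to0$.

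\emph{The event $E_3$.} If $\sigma>0$, then $s_\sigma=p$, and the $k$th largest entry $h$ of $m_\sigma$ is positive. Put $x_z=\min\{m_\sigma(z),h\}$ and $\Sigma=\sum_{z\ne i}x_z$. Then $\Sigma\ge(k-1)h+p$. Work under $\bP_0$, fix $(i,Y^T)$, and for the moment drop the conditioning on $|S|$. The sum $\sum_{z\in S}x_z/h$ has independent terms in $[0,1]$ and mean $q\Sigma/h\ge w^4$. By the Chernoff bound it falls below half its mean with probability at most $e^{-w^4/8}$. Outside that event, $m_\sigma(S)\ge q\Sigma/2\ge pq/2$. Restoring the conditioning gives $\bP_0(E_3)\le2e^{-w^4/8}$. Lemma~\ref{lem:shift} with $r=2w$ gives $\bP(E_3)\to0$.

\emph{The event $E_4$.} This event lies in $\cG_\sigma$. On it, the energy spent after $\sigma$ is at most $(4/9-\varepsilon)w^2$, and $\bP_0(Z\in S|\cG_\sigma)=m_\sigma(S)\ge M^{-4/9}/2$. Apply the conditional lower bound of Lemma~\ref{lem:shift} to $u_t=\sqrt\gamma\beta_t\one\{t>\sigma\}\one_{E_4}$. With $x=2/3+\sqrt{4/9-\varepsilon}$, we obtain
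\[
\bP(Z\in S)\ge\bP(E_4)\,\Phi\bigl(-(x+o(1))w\bigr)=\bP(E_4)\,M^{-x^2+o(1)} .
\]
By \eqref{eq:example}, the left side is at most $2M^{8/9-8/3}=2M^{-16/9}$. Since $x<4/3$, it follows that $\bP(E_4)\to0$.

This contradiction shows that $\gamma V(K^{(M)})\ge(4/3-o(1))w^2$. Theorem~\ref{thm:gap} is proved.

\subsection{Proof of Theorem~\ref{thm:jumps}}

Suppose that encodings $(\beta^a,\lambda^a)$, $1\le a\le M$, and a decoder $D$ realize $K$ under Assumption~\ref{ass}. Consider the auxiliary input $\beta^*=0$, $\lambda^*=\one\{\min_a\lambda^a>0\}$. Since $(1-\sqrt{\lambda^*})^2\le\sum_a(1-\sqrt{\lambda^a})^2$, it satisfies \eqref{eq:budget} with constant $MV$. Its likelihood ratio has mean one, so $E=\{L_T^*>0\}$ has positive $P_0$-probability.

On $E$, each of the finitely many jumps occurs at a point $(s,z)$ where all the $\lambda^a_{s,z}$ are positive. The exponent in \eqref{eq:L} is almost surely finite for every $a$, because $\lambda\le2+2(1-\sqrt\lambda)^2$. Hence all the $L_T^a$ are positive almost surely on $E$. Choose $a$ with $P_0(E\cap\{D=a\})>0$. Then $P_a(D=a)>0$, although $K_a(a)=0$. So $V(K)=\infty$.

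Now fix a set $\cA'$ of $k$ messages. For large $M$, the equation
\begin{equation}\label{eq:eta}
(1-e^{-\eta})e^{-(k-2)\eta}=\frac1{M-1}
\end{equation}
has a solution $\eta=(1+o(1))/M$. Assign to the messages in $\cA'$ disjoint time slots of length $\eta/(\gamma\nu(\bR_0))$; they fit in $[0,T]$ for large $M$. Message $a$ uses $\beta=0$, with $\lambda=0$ on its own slot and $\lambda=1$ elsewhere. Its energy is $\eta$.

If exactly one slot contains jumps, the decoder outputs the message assigned to that slot. Otherwise it uses the independent Brownian part of $Y$ to output a uniform element of $\cZ\setminus\cA'$. Under message $a$, the output is never $a$. By \eqref{eq:eta}, each other element of $\cA'$ has probability $1/(M-1)$. The remaining mass $(M-k)/(M-1)$ is spread evenly over the $M-k$ other outputs. The output law is therefore $K_a$, and Theorem~\ref{thm:jumps} is proved.

\section{Concluding remarks}\label{sec:end}

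In Gaussian noise, the Doob--Meyer decomposition accounts for the whole effect of an almost sure energy bound on the decoded output, up to a universal factor in SNR. The need for a common decoder does cost energy, as Theorem~\ref{thm:gap} shows, but it costs no more than that factor. We have not determined the best constant in \eqref{eq:main}. It is at least $4/3$, and the value given by our construction is large and has not been optimized.

Jumps behave differently because a single jump can rule out a message, while bounded energy leaves a positive probability that no member of a given finite set of messages is ruled out. We do not have a formula for $V(K)$ in this case. By Theorem~\ref{thm:jumps}, it cannot be estimated from the energies of subchannels of any fixed size.

\end{document}
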